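\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\tp}{\tilde p}
\newcommand{\tr}{\tilde r}

\title{A Short Proof of the Regret Guarantee for Dueling Posterior Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dueling Posterior Sampling (DPS) learns to control an unknown finite Markov decision process from comparisons between pairs of trajectories. The main theorem of Novoseller, Wei, Sui, Yue and Burdick states that, with probability $1-\delta$, its Bayesian regret has asymptotic rate $S\sqrt{2AT\log A}$. We derive this guarantee from two short lemmas, in the stronger form $o(\sqrt T)$. The idea is to evaluate the first sampled policy in the second sampled model. Its regret there controls its true regret, and is itself controlled by how much the two models disagree about the duel that is about to be played. The argument needs no consistency theorem and no information ratio. It applies to the algorithm as specified, with unknown dynamics and inflated Gaussian reward samples.
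\end{abstract}

\section{INTRODUCTION}

People often find it easier to compare two behaviors than to score one. Preference-based reinforcement learning (PBRL) is built on such comparisons: the learner produces two trajectories and is told, noisily, which one is better. This makes regret awkward to analyze. The learner pays for both trajectories, but learns about the rewards only along their difference.

\citet{nov} introduced DPS for this problem. The algorithm draws two models independently and lets their optimal policies duel. Their Theorem~3 gives it the asymptotic Bayesian regret rate $S\sqrt{2AT\log A}$, with probability $1-\delta$. The analysis has seventeen lemmas. It treats the convergence of the sampled dynamics, rewards and policies, bounds an information ratio against a fixed opponent, and then passes to a drifting opponent.

This paper gives a direct proof. Let $D_i$ be the regret of the first policy of iteration $i$, measured in the second sampled model. The second model resembles the truth enough that the mean square of $D_i$ bounds that of the true regret, up to a constant. On the other hand, each model prefers its own policy, so $D_i$ is at most the difference between their predictions for the duel actually played. The squares of these differences have a polylogarithmic expected sum. Since there are finitely many deterministic policies, the regret is $o(\sqrt T)$, and no constant has to be tracked.

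Besides elementary probability, we use two concentration bounds: the confidence ellipsoid from which DPS takes its covariance, and a tail bound for the Beta distribution. No result proved by \citet{nov} is used.

\section{RELATED WORK}

\textbf{Posterior sampling.} Our individual tools are known. Exchanging the true dynamics with a posterior sample is the device of \citet{osband}. That an inflated Gaussian sample is optimistic with constant probability underlies the linear bandit analyses of \citet{agrawal} and \citet{abeille}. Summing squared regrets with a log-determinant potential, and then dividing by a gap, goes back to \citet{dani} and \citet{abbasi}. The closest bandit analysis is that of \citet{hamidi}. They use a second-moment form of optimism, and our inequality \eqref{eq:master} is their way of handling a random gap. The information-ratio method followed by \citet{nov} is due to \citet{russo}. We need it only for the variant of DPS in Appendix~\ref{app:exact}.

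\textbf{Preference-based learning.} Dueling two independent samples originates in Self-Sparring \citep{sui}. After DPS, finite-time regret bounds were obtained for optimistic algorithms \citep{saha} and for randomized ones \citep{wu,feng,schlag,pavlovic}. Among these, \citet{wu} are closest to our Lemma~\ref{lem:one}. They apply Gaussian optimism relative to a comparator that is independent of the current noise, namely the previous episode's policy. \citet{pavlovic} generate both policies from independent exploration noise, in kernel MDPs. These results concern other algorithms, and their bounds exceed $\sqrt T$ by at least logarithmic factors, so they do not imply the guarantee for DPS. We know of no other proof of that guarantee. Our contribution is to use $D_i$ to connect the standard tools, which removes any need to study the limiting behavior of either policy.

\section{PROBLEM STATEMENT}

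\textbf{Preliminaries.} The Markov decision process (MDP) has $S$ states, $A\ge2$ actions, horizon $h$ and a fixed initial distribution. (For $A=1$ the regret is zero.) We index the $d=SA$ state-action pairs by $k$. The unknown parameters are the reward vector $r\in\mathbb R^d$ and the dynamics $p$, where $p_k$ is the next-state distribution at $k$.

Let $\Pi$ be the finite set of deterministic, time-dependent policies. For dynamics $q$, let $\mu(q,\pi)\in\mathbb R^d$ list the expected numbers of visits to each pair in one episode of $\pi$. The value and the regret of $\pi$ in a model $(q,\theta)$ are
\[
V(q,\theta,\pi)=\theta^\top\mu(q,\pi),\qquad
\Delta(q,\theta,\pi)=\max_{\pi'\in\Pi}V(q,\theta,\pi')-V(q,\theta,\pi).
\]
In iteration $i$ the learner runs policies $\pi_{i1},\pi_{i2}$ and sees the $h$ transitions of each. The trajectories have visit-count vectors $x_{i1},x_{i2}$, and we put $x_i=x_{i2}-x_{i1}$. The learner then receives $y_i\in\{-\frac12,\frac12\}$, which is positive if the second trajectory is preferred.

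\textbf{Learning problem.} With $N=\lceil T/(2h)\rceil$, the regret over $T$ steps is
\[
\reg(T)=\sum_{i=1}^N(\Delta_{i1}+\Delta_{i2}),\qquad \Delta_{ij}=\Delta(p,r,\pi_{ij}).
\]
Written out, the guarantee to be proved is that some event $\cE$, not depending on $T$, satisfies
\begin{equation}\label{eq:goal}
P(\cE)\ge1-\delta\qquad\text{and}\qquad
\limsup_{T\to\infty}\frac{\E[\reg(T)\mid\cE]}{S\sqrt{2AT\log A}}\le1.
\end{equation}
Probabilities and expectations include the draw of $(p,r)$ from the prior.

\textbf{Assumptions.} The first assumption collects the linear-link feedback model of \citet{nov}. The second spells out the Bayesian model.

\begin{assumption}\label{as:one}
We have $\|r\|_2\le S_r$. Given $(p,r)$ and everything that precedes it, $y_i$ has mean $r^\top x_i$, and $\eta_i=y_i-r^\top x_i$ is $R$-sub-Gaussian. The constants $S_r,R>0$ are known.
\end{assumption}

\begin{assumption}\label{as:two}
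The rows $p_k$ are drawn independently from the algorithm's Dirichlet priors, which have arbitrary positive parameters. The vector $r$ is independent of $p$ and has any law compatible with Assumption~\ref{as:one}.
\end{assumption}

\textbf{Additional notation.} We write $\|v\|_M=\sqrt{v^\top Mv}$, $\I$ for an indicator, and $\Phi$ for the standard normal distribution function. The letter $C$ denotes positive constants that depend only on $S,A,h,R,S_r$ and the parameters $\lambda,\delta$ below, and may change from line to line. Constants in $O(\cdot)$ may also depend on the prior.

\section{ALGORITHM}

Fix $\lambda\ge1$ and $\delta\in(0,1)$. With Bayesian linear regression credit assignment, DPS starts iteration $i$ by computing
\[
M_i=\lambda I+\sum_{l<i}x_lx_l^\top,\qquad
\hat r_i=M_i^{-1}\sum_{l<i}y_lx_l,\qquad
\beta_i=\beta_i(\delta)=R\sqrt{\log\frac{\det M_i}{\lambda^d\delta^2}}+\sqrt\lambda\,S_r.
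\]
Then, independently for $j=1,2$, it does the following.
\begin{enumerate}
\item Draw $\tp_{ij}$ from the Dirichlet posterior given all observed transitions.
\item Set $\tr_{ij}=\hat r_i+\beta_iM_i^{-1/2}z_{ij}$, with a fresh $z_{ij}\sim\mathcal N(0,I)$.
\item Run a policy $\pi_{ij}\in\Pi$ maximizing $V(\tp_{ij},\tr_{ij},\cdot)$. Ties are broken by a fixed rule, which may use fresh randomness.
\end{enumerate}

Let $\cF_i$ be generated by the first $i-1$ iterations \emph{together with $r$}, and let $\E_i=\E[\,\cdot\mid\cF_i]$. The likelihood of the history involves $p$ only through the product of the observed transition probabilities. So, by Assumption~\ref{as:two}, the law of $p$ given $\cF_i$ is still the Dirichlet posterior. Hence:
\begin{equation}\label{eq:swap}
\text{given $\cF_i$, the variables $p,\tp_{i1},\tp_{i2},z_{i1},z_{i2}$ are independent, and the first three have the same law.}
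\end{equation}
The reward samples need not have the posterior law of $r$. We relate them to $r$ through the events
\[
\cE_0=\bigcap_i\{\|\hat r_i-r\|_{M_i}\le\beta_i\},\qquad
\cG_i=\{\|\hat r_i-r\|_{M_i}\le2\beta_i\}\in\cF_i,\qquad
\cG=\bigcap_i\cG_i\supseteq\cE_0.
\]
Here $\cE_0$ is the confidence event used by \citet{nov}. Since $\beta_i(\delta^4)\le2\beta_i(\delta)$, the standard confidence bound (Fact~\ref{f:ellipsoid}) gives
\begin{equation}\label{eq:events}
P(\cE_0)\ge1-\delta,\qquad P(\cG)\ge1-\delta^4.
\end{equation}

\section{THEORETICAL RESULTS}

The analysis revolves around the regret of the first policy in the second model,
\[
D_i=\Delta(\tp_{i2},\tr_{i2},\pi_{i1})\ge0.
\]
There are three steps: 1) bound the true regret by $D_i$ in mean square; 2) sum the squares $D_i^2$; and 3) pass from squared regret to regret. Appendix~\ref{app:proof} contains the complete proofs.

\textbf{Replacing the truth by the second model.} The second dynamics sample can stand in for $p$, and the second reward sample is optimistic in any given direction with constant probability.

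\begin{lemma}\label{lem:one}
On $\cG_i$, we have $\Phi(-2)\,\E_i[\Delta_{ij}^2]\le\E_i[D_i^2]$ for $j=1,2$.
\end{lemma}

\textbf{Summing the disagreements.} If $D_i$ is large, the two models disagree about the duel between $\pi_{i1}$ and $\pi_{i2}$. That duel is then observed, so this cannot happen often.

\begin{lemma}\label{lem:two}
For $N\ge2$, we have $\sum_{i=1}^N\E[\I_{\cG_i}D_i^2]\le C\log^4N$.
\end{lemma}

\textbf{From squared regret to regret.} In each MDP the nonzero values of $\Delta_{ij}$ are bounded away from zero, because $\Pi$ is finite. This gives the main result.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:one} and~\ref{as:two}, DPS satisfies \eqref{eq:goal}, and the limit there is $0$. More precisely:
\begin{enumerate}
\item[(a)] For every reward prior, there is an event $\cE$ with $P(\cE)\ge1-\delta$ and $\E[\reg(T)\mid\cE]=O(\log^4T)$.
\item[(b)] If $r$ is fixed, or has a bounded density on an affine subspace of $\mathbb R^d$, then the confidence event itself will do: $\E[\reg(T)\mid\cE_0]=O(T^{1/2-c})$ for some $c>0$.
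\end{enumerate}
\end{theorem}

\textbf{Discussion.} Part (a) alone proves \eqref{eq:goal}. Its event spends part of the failure probability on MDPs with a very small gap. Part (b) shows that this is unnecessary for the usual priors, such as a Gaussian restricted to the rewards allowed by Assumption~\ref{as:one}. Some condition on the prior is unavoidable in (b), as Appendix~\ref{app:why} shows.

\begin{proposition}\label{prop:counter}
There is a problem satisfying Assumptions~\ref{as:one} and~\ref{as:two} for which $\E[\reg(T)\mid\cE_0]/\sqrt T$ is unbounded.
\end{proposition}

Lemma~13 of \citet{nov} treats the samples as exact posterior draws. The Gaussian reward samples are not exact draws, and Theorem~\ref{thm:main} does not assume that they are. If the guarantee is instead read as a statement about exact sampling, it holds without any exceptional event (Appendix~\ref{app:exact}).

\begin{proposition}\label{prop:exact}
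Under Assumption~\ref{as:one} and any joint prior on $(p,r)$, suppose that both models are drawn independently from the exact posterior. Then $\E[\reg(T)]=o(\sqrt T)$.
\end{proposition}

Neither proposition is used in the proof of Theorem~\ref{thm:main}.

\section{CONCLUSION}

The regret guarantee for DPS follows from letting one sampled model judge the policy of the other. Like the original statement, our result is asymptotic for a fixed prior. We do not claim a finite-time bound with the constant $S\sqrt{2A\log A}$, and we have not optimized the power of the logarithm or the dependence on $S$, $A$ and $h$.

\appendix
\section*{APPENDICES}

\section{DERIVATION OF THE REGRET GUARANTEE}\label{app:proof}

We take the three steps in order. The standard facts they use are collected in Appendix~\ref{app:facts}.

\subsection{REPLACING THE TRUTH BY THE SECOND MODEL}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
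By \eqref{eq:swap}, the pairs $(p,\pi_{ij})$ and $(\tp_{i2},\pi_{i1})$ have the same law given $\cF_i$. Therefore
\[
\E_i[\Delta_{ij}^2]=\E_i[\Delta(\tp_{i2},r,\pi_{i1})^2].
\]
Condition further on $\tp_{i2}$ and $\pi_{i1}$, which does not change the law of $\tr_{i2}$. Let $\pi^\circ$ be optimal in the model $(\tp_{i2},r)$, and put $v=\mu(\tp_{i2},\pi^\circ)-\mu(\tp_{i2},\pi_{i1})$. Then $v$ is fixed, and
\[
r^\top v=\Delta(\tp_{i2},r,\pi_{i1})\ge0,\qquad D_i\ge\tr_{i2}^\top v.
\]
The variable $\tr_{i2}^\top v$ is Gaussian with standard deviation $\sigma=\beta_i\|v\|_{M_i^{-1}}$. On $\cG_i$, its mean $\hat r_i^\top v$ is at least $r^\top v-2\sigma$, by Cauchy--Schwarz. So $D_i\ge\Delta(\tp_{i2},r,\pi_{i1})$ with conditional probability at least $\Phi(-2)$. Square and take expectations.
\end{proof}

\subsection{SUMMING THE DISAGREEMENTS}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Let $u_i=x_{i1}+x_{i2}$ and $n_{ik}=1+\sum_{l<i}u_{lk}$. We measure the novelty of the duel and the size of the sampling noise by
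\[
w_i=\|x_i\|_{M_i^{-1}}+\sum_k\frac{u_{ik}}{\sqrt{n_{ik}}},\qquad
Z_i=\max_{j,k,s}\Big\{1,\ |z_{ij,k}|,\ \sqrt{n_{ik}}\,|\tp_{ij,k}(s)-p_k(s)|\Big\}.
\]
Let $\E_i'$ average over the two trajectories of iteration $i$, given $\cF_i$, $p$, and both samples and policies. Thus $\E_i'x_{ij}=\mu(p,\pi_{ij})$.

Each policy is optimal in its own model. So the first bracket below equals $D_i$ and the second is nonnegative:
\begin{align*}
D_i&\le\big[V(\tp_{i2},\tr_{i2},\pi_{i2})-V(\tp_{i2},\tr_{i2},\pi_{i1})\big]
+\big[V(\tp_{i1},\tr_{i1},\pi_{i1})-V(\tp_{i1},\tr_{i1},\pi_{i2})\big]\\
&\le\E_i'\Big[(\tr_{i2}-\tr_{i1})^\top x_i+h\sum_{j=1}^2\|\tr_{ij}\|_2\sum_ku_{ik}\|\tp_{ij,k}-p_k\|_1\Big].
\end{align*}
The second line replaces the sampled dynamics by $p$ in all four values, using Fact~\ref{f:sim}. By the definition of $Z_i$,
\[
(\tr_{i2}-\tr_{i1})^\top x_i\le2\sqrt d\,\beta_iZ_i\|x_i\|_{M_i^{-1}},\qquad
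\|\tp_{ij,k}-p_k\|_1\le SZ_i/\sqrt{n_{ik}}.
\]
Since $M_i\succeq I$ and $S_r\le\beta_i$, on $\cG_i$ we also have $\|\tr_{ij}\|_2\le S_r+2\beta_i+\sqrt d\,\beta_iZ_i\le C\beta_iZ_i$. Hence $D_i\le C\beta_iZ_i^2\,\E_i'w_i$ on $\cG_i$. As $\beta_i$ and $Z_i$ are constant under $\E_i'$, Jensen's inequality gives
\begin{equation}\label{eq:three}
\sum_{i\le N}\E[\I_{\cG_i}D_i^2]\le C\,\E\Big[\max_{i\le N}\beta_i^2\cdot\sum_{i\le N}w_i^2\cdot\max_{i\le N}Z_i^4\Big].
\end{equation}

The first two factors are at most $C\log N$ on every sample path. Indeed, $\|x_i\|_2\le2h$ and $u_{ik}\le2h$, so the potential $\Psi_i=\log\det M_i+\sum_k\log n_{ik}$ lies in $[0,C\log N]$ for $i\le N+1$. This bounds $\beta_i^2$. It also bounds $\sum_{i\le N}w_i^2$, because
\[
\Psi_{i+1}-\Psi_i=\log\big(1+\|x_i\|_{M_i^{-1}}^2\big)+\sum_k\log\Big(1+\frac{u_{ik}}{n_{ik}}\Big)\ge\frac{w_i^2}{C}.
\]
Here we used $\log(1+t)\ge t/(1+4h^2)$ on $[0,4h^2]$, then $u_{ik}^2\le2hu_{ik}$ and Cauchy--Schwarz.

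For the last factor, \eqref{eq:swap} shows that $\tp_{ij,k}(s)$ and $p_k(s)$ are, given $\cF_i$, independent $\mathrm{Beta}(a,b)$ variables with $a+b+1\ge n_{ik}$. (If $S=1$, both equal $1$.) By Fact~\ref{f:beta}, $\sqrt{n_{ik}}$ times their difference is $1$-sub-Gaussian, as is $z_{ij,k}$. A union bound gives
\[
P\Big(\max_{i\le N}Z_i>t\Big)\le\min\{1,\,CNe^{-t^2/2}\}.
\]
Integrating against $4t^3\,dt$ yields $\E\max_{i\le N}Z_i^4\le C\log^2N$. Thus \eqref{eq:three} is at most $C\log^4N$.
\end{proof}

\subsection{FROM SQUARED REGRET TO REGRET}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $g$ be the smallest positive value of $\Delta(p,r,\pi)$ over $\pi\in\Pi$, with $g=\infty$ if there is none. Then $g>0$, and for every $\varepsilon>0$,
\[
\Delta_{ij}\le\Delta_{ij}^2/\varepsilon+\varepsilon\,\I_{\{g<\varepsilon\}}.
\]
Any event $\cE\subseteq\cG$ has $\I_\cE\le\I_{\cG_i}$ for all $i$. So Lemmas~\ref{lem:one} and~\ref{lem:two} give, for $N\ge2$,
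\begin{equation}\label{eq:master}
\E[\I_\cE\,\reg(T)]\le\frac{C\log^4N}{\varepsilon}+2N\varepsilon\,P(\cE\cap\{g<\varepsilon\}).
\end{equation}

(a) Fix $\varepsilon>0$ so small that $P(g<\varepsilon)\le\delta-\delta^4$, and take $\cE=\cG\cap\{g\ge\varepsilon\}$. Then $P(\cE)\ge1-\delta$ by \eqref{eq:events}, and the last term of \eqref{eq:master} vanishes. Dividing by $P(\cE)$ proves (a), and with it \eqref{eq:goal}.

(b) If $g<\varepsilon$, then $0<|f(p,r)|<\varepsilon$ for one of the finitely many polynomials $f=V(\cdot,\cdot,\pi)-V(\cdot,\cdot,\pi')$. In affine coordinates, $(p,r)$ is bounded and has a density in $L^{1+\kappa}$ for some $\kappa>0$, since the Dirichlet parameters are positive. By Fact~\ref{f:poly}, $P(g<\varepsilon)=O(\varepsilon^\gamma)$ for some $\gamma>0$. Take $\cE=\cE_0$ and $\varepsilon=N^{-1/(2+\gamma)}$ in \eqref{eq:master}. The right side is $O(N^{1/(2+\gamma)}\log^4N)$, and $P(\cE_0)\ge1-\delta$.
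\end{proof}

\subsection{STANDARD FACTS}\label{app:facts}

\begin{fact}[\citealp{abbasi}, Theorem 2]\label{f:ellipsoid}
Under Assumption~\ref{as:one}, for each $(p,r)$ and each $\delta'\in(0,1)$, with probability at least $1-\delta'$ we have $\|\hat r_i-r\|_{M_i}\le\beta_i(\delta')$ for all $i$.
\end{fact}
\begin{proof}
We recall their argument. Put $\xi_i=\sum_{l<i}\eta_lx_l$. For each $\theta$, the process $\exp(\theta^\top\xi_i/R-\frac12\sum_{l<i}(\theta^\top x_l)^2)$ is a supermartingale started at $1$. So is its average over $\theta\sim\mathcal N(0,I/\lambda)$, which equals $(\lambda^d/\det M_i)^{1/2}\exp(\|\xi_i\|_{M_i^{-1}}^2/(2R^2))$. By Ville's inequality, this never exceeds $1/\delta'$, with probability at least $1-\delta'$. Finally, $\hat r_i-r=M_i^{-1}(\xi_i-\lambda r)$ and $\|\lambda r\|_{M_i^{-1}}\le\sqrt\lambda S_r$.
\end{proof}

\begin{fact}[\citealp{marchal}, Theorem 2.1]\label{f:beta}
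If $X\sim\mathrm{Beta}(a,b)$ with $a,b>0$, then $\E e^{t(X-\E X)}\le\exp\big(t^2/(8(a+b+1))\big)$ for all real $t$.
\end{fact}

\begin{fact}[Simulation lemma; cf.\ \citealp{kearns,osband}]\label{f:sim}
For all dynamics $p,q$, rewards $\theta$ and policies $\pi\in\Pi$,
\[
|V(q,\theta,\pi)-V(p,\theta,\pi)|\le h\|\theta\|_2\sum_k\mu_k(p,\pi)\|q_k-p_k\|_1.
\]
\end{fact}
\begin{proof}
Let $U_t$ be the value of $\pi$ from step $t$ onward in $(q,\theta)$, so that $U_{h+1}=0$ and $|U_t|\le h\|\theta\|_2$. Run $\pi$ under $p$, visiting states $s_t$ and pairs $k_t$. The Bellman equation gives $\E[U_t(s_t)-\theta_{k_t}-U_{t+1}(s_{t+1})]=\E[(q_{k_t}-p_{k_t})^\top U_{t+1}]$. Sum over $t\le h$.
\end{proof}

The last fact is needed only for part (b).

\begin{fact}\label{f:poly}
Let $X$ be a bounded random vector with a density in $L^{1+\kappa}$, $\kappa>0$, and let $f$ be a nonzero polynomial. Then $P(|f(X)|\le\varepsilon)=O(\varepsilon^\gamma)$ as $\varepsilon\to0$, for some $\gamma>0$.
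\end{fact}
\begin{proof}
By H\"older's inequality, it suffices to treat Lebesgue measure on a cube. Induct on the number of variables appearing in $f$, the case of a constant being trivial. Let $f$ have degree $\ell\ge1$ in a variable $t$. Its leading coefficient $a$ is a nonzero polynomial in the other variables. Factoring $f$ in $t$ shows that if $|f|\le\varepsilon$, then either $|a|\le\sqrt\varepsilon$, or $t$ is within $\varepsilon^{1/(2\ell)}$ of one of the $\ell$ complex roots. Induction bounds the measure of the first set, and Fubini's theorem bounds that of the second.
\end{proof}

\section{EXACT POSTERIOR SAMPLING}\label{app:exact}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
We use the finite-action argument of \citet{russo}, with the $K=|\Pi|$ policies as actions. In this proof, $\E_i$ and the mutual information $I_i$ are conditional on the observed history only. Let $\pi^*$ be optimal for $(p,r)$ under the algorithm's tie-breaking rule, and let $\alpha$ be its posterior law. Given the history, $\pi_{i1}$ and $\pi_{i2}$ are independent draws from $\alpha$, independent of $(p,r,\pi^*)$. Hence
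\[
\E_i[y_i\mid p,r,\pi^*,\pi_{i2}=\pi]=V(p,r,\pi)-\sum_{\pi'}\alpha_{\pi'}V(p,r,\pi').
\]
For $\alpha_\pi>0$, put $c_\pi=\E_i[y_i\mid\pi^*=\pi_{i2}=\pi]-\E_i[y_i\mid\pi_{i2}=\pi]$. The display gives $\sum_\pi\alpha_\pi c_\pi=\E_i\Delta_{ij}$. Write $I_i(\pi^*;y_i\mid\pi_{i2})$ as an average of Kullback--Leibler divergences over $(\pi^*,\pi_{i2})$, and keep only the terms with $\pi^*=\pi_{i2}$. Pinsker's inequality and Cauchy--Schwarz give
\[
I_i(\pi^*;y_i\mid\pi_{i2})\ge2\sum_\pi\alpha_\pi^2c_\pi^2\ge\frac2K(\E_i\Delta_{ij})^2.
\]
By the chain rule, the expectations of the left side sum over $i$ to at most $\log K$. So the numbers $a_i=\E\Delta_{ij}$ are square-summable. For every $m$,
\[
\sum_{i\le N}a_i\le\sum_{i\le m}a_i+\Big(N\sum_{i>m}a_i^2\Big)^{1/2}.
\]
Divide by $\sqrt N$, let $N\to\infty$, and then let $m\to\infty$.
\end{proof}

\section{WHY A CONDITION ON THE PRIOR IN PART (b)?}\label{app:why}

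\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Take $S=h=1$, $A=2$ and $\lambda=R=S_r=1$. For $m\ge1$, let $N_m=2^{16^m}$ and $g_m=\sqrt{(\log N_m)/N_m}$, and give $r=(g_m,0)$ prior mass $2^{-m}$. Condition on this value of $r$, and let $i\le N_m$.

With $v=(1,-1)$, every $x_l$ lies in $\{0,\pm v\}$. So $t=\det M_i$ lies in $[1,2N_m]$, and $\|v\|_{M_i^{-1}}^2=2/t$. Since $(1+\log t)/t$ decreases for $t\ge1$, the variance of $\tr_{i1}^\top v$ given $\cF_i$ is
\[
\sigma_i^2=2\beta_i^2/t\ge2(1+\log t)/t\ge g_m^2.
\]
When $\|\hat r_i-r\|_{M_i}\le\beta_i$, its mean is at most $g_m+\sigma_i\le2\sigma_i$. In that case $\pi_{i1}$ takes the worse action with probability at least $\Phi(-2)$, given $\cF_i$.

The number of such mistakes up to iteration $N_m$ differs from the sum of their conditional probabilities by a martingale with second moment at most $N_m$. Also $P(\cE_0\mid r)\ge1-\delta$ by Fact~\ref{f:ellipsoid}. Restoring the prior weight gives
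\[
\E[\I_{\cE_0}\reg(2N_m)]\ge2^{-m}g_m\Big((1-\delta)\Phi(-2)N_m-\sqrt{N_m}\Big).
\]
For large $m$, the right side is at least a positive constant times $2^m\sqrt{N_m}$.
\end{proof}

\end{document}
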